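\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\Ev}{\mathcal E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Solve}{Solve}
\DeclareMathOperator*{\argmin}{argmin}

\title{Hypothesis Testing in High-Dimensional Instrumental Variables Regression without Sparsity of the Structural Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A phenotype may depend on the expression of a very large number of genes, and these associations may be confounded. Genetic variants can serve as instruments, but existing root-$n$ tests for instrumental variables regression with more endogenous regressors than observations need a very sparse structural coefficient vector. The theory of Lu and Li (2022) assumes $\max\{r\sqrt{s_2},s_1,s_2\}\log p=o(\sqrt n)$, where $s_1$, $s_2$ and $r$ are the sparsity levels of the structural coefficients, of the first stage, and of the precision matrix of the predicted regressors. This paper shows that no condition on $s_1$ is needed. A statistic computable in polynomial time is asymptotically normal whenever $\min\{s_1,r+Ls_2\}\log(npq)=o(\sqrt n)$. Here $L$ bounds the column $\ell_1$ norms of the precision matrix and is a constant in the setting of Lu and Li. The errors may be non-Gaussian and heteroskedastic. At the cost of a further logarithmic factor, the statistics control the false discovery rate and the expected number of false discoveries. A lower bound shows that the condition for normality is sharp when $L$ is bounded, and also when the structural coefficients are unrestricted. In the latter case, without any $\ell_1$ bound, the critical quantity is $r+s_2\sqrt r$.
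\end{abstract}

\section{Introduction}

Studies that record genotypes, gene expressions and a phenotype on the same individuals make it possible to ask which genes affect the phenotype. Unmeasured confounders distort a direct regression on the expressions, and a standard remedy is to use the genotypes as instrumental variables (IV). With $n$ individuals, $p$ genes and $q$ variants, both $p$ and $q$ typically exceed $n$, so some sparsity has to be assumed. It is plausible that each gene is regulated by few variants. It is less plausible that a complex trait depends on few genes (Boyle et al., 2017).

Lin et al.\ (2015) estimated the high-dimensional IV model by two stages of penalized regression. Lu and Li (2022) combined that estimator with inverse regressions to test individual coefficients. Their main theorems give a normal null distribution if
\begin{equation}\label{eq:LL}
\max\{r\sqrt{s_2},\,s_1,\,s_2\}\sqrt{\log p\,\log(pq)/n}\to0,
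\end{equation}
and control of the false discovery rate (FDR) and of the number of falsely discovered variables (FDV) if the left side is $o\{(\log p)^{-1/2}\}$. Here $s_1$ counts the genes that affect the phenotype, and $s_2$ counts the variants that affect a gene. The number $r$ is the sparsity of an inverse regression, which for a null gene is that of a column of the precision matrix of the predicted expressions. Other root-$n$ procedures for many endogenous regressors are due to Neykov et al.\ (2018), Gold et al.\ (2020), Gautier and Rose (2011) and Belloni et al.\ (2022). The last paper requires $s\log(npq)=o(\sqrt n)$, where $s$ bounds the sum of $s_1$ and the sparsity of an orthogonalized instrument. Sample splitting (Chernozhukov et al., 2018) allows one sparsity level to be traded against the other. All these approaches rest on a consistent estimate of the whole structural vector, which is not available when that vector is dense and $p\gg n$.

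More is known for exogenous regressors. The debiased Lasso (Zhang and Zhang, 2014; Javanmard and Montanari, 2014) handles sparse coefficients, and Cai and Guo (2017) showed that its sparsity requirement is necessary; see Xie and Huang (2026) for general linear functionals. Zhu and Bradic (2018) and Bradic et al.\ (2022) showed that the coefficients may be dense if the relevant row of the precision matrix has $o(\sqrt n/\log p)$ nonzero entries. These two papers are the closest precedents for the present one. Their results do not cover the IV model, in which the relevant regressors are unobserved first-stage means.

This paper replaces \eqref{eq:LL} by
\begin{equation}\label{eq:new}
\min\{s_1,\;r+Ls_2\}\,\log(npq)/\sqrt n\to0,
\end{equation}
under bounded-spectrum conditions stated in Section~\ref{sec:theory}. The quantity $L$ bounds the column $\ell_1$ norms of the precision matrix. It is a constant under the $\ell_1$ assumption of Lu and Li and is always $O(\sqrt r)$. Thus the maximum becomes a minimum, and $s_1=p$ is allowed. One statistic covers both terms of the minimum, without knowledge of any sparsity level. The FDR and FDV theorems extend in the same way. We also prove that \eqref{eq:new} is necessary when $L$ is bounded or $s_1$ is unrestricted. The term $Ls_2$ has no counterpart in exogenous regression, and it is present even if the instruments are known to be independent standard normal variables.

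The method writes two-stage least squares as one symmetric linear system. The main step is to solve this system up to a small \emph{population} residual even when its solution cannot be estimated. For this we use a Richardson iteration that takes new observations at every step, as in the golfing scheme of Gross (2011), and discards the part of each residual that lies below the noise level.

Section~\ref{sec:method} describes the model and the procedures. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in Section~\ref{sec:proofs}.

\section{IV Model and Methodology}\label{sec:method}

We first fix notation. For a matrix $A$, $A_j$ is its $j$th column, $\|A\|_{\op}$ is its spectral norm, and $\|A\|_1=\max_j\|A_j\|_1$. We write $(A;B)$ for $A$ stacked above $B$, $e_j$ for a coordinate vector and $1_S$ for the indicator vector of a set $S$. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. Let
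\[
\ell=\log(npq),\qquad \lambda=\sqrt{\ell/n},\qquad G(t)=\Pb\{|N(0,1)|\ge t\}.
\]
Unless stated otherwise, the constants $c$, $C$ and those implicit in $\lesssim$ depend only on the constants $M$ and $\nu$ introduced below.

\subsection{Instrumental Variable Model}

We observe $n$ independent copies of $(y,x,z)\in\R\times\R^p\times\R^q$, where
\begin{equation}\label{eq:model}
y=x^\top\beta_0+\eta,\qquad x=\Gamma_0^\top z+\varepsilon,\qquad \E z\eta=0,\qquad \E z\varepsilon^\top=0 .
\end{equation}
The errors $\eta$ and $\varepsilon$ may be correlated. Put
\[
\Sigma_Z=\E zz^\top,\qquad \Psi=\E zx^\top=\Sigma_Z\Gamma_0,\qquad \Sigma_D=\Gamma_0^\top\Sigma_Z\Gamma_0,\qquad \Omega=\Sigma_D^{-1}.
\]
The hypotheses are $\mathcal H_{0j}:\beta_{0j}=0$ for $j=1,\dots,p$. The set of true nulls is $\mathcal H_0$, and $p_0=|\mathcal H_0|$.

\subsection{Testing a Single Hypothesis Using a Symmetric System}

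Define
\[
K=\begin{pmatrix}\Sigma_Z&\Psi\\ \Psi^\top&0\end{pmatrix},\quad
f=\begin{pmatrix}\E zy\\0\end{pmatrix},\quad
F=\begin{pmatrix}0\\I_p\end{pmatrix},\quad
v^*=\begin{pmatrix}0\\ \beta_0\end{pmatrix},\quad
U^*=\begin{pmatrix}\Gamma_0\Omega\\-\Omega\end{pmatrix}.
\]
Then $Kv^*=f$, $KU^*=F$ and $\beta_0=F^\top v^*$. Since $K$ is symmetric, all $v$ and $U$ satisfy
\begin{equation}\label{eq:identity}
F^\top v+U^\top(f-Kv)-\beta_0=-(U-U^*)^\top K(v-v^*).
\end{equation}
The right side is small if both residuals $Kv-f$ and $KU-F$ are small in a maximum norm and just one of $v$ and $U$ is close to its target in the dual norm.

Fix $\nu\in(0,1)$. Section~\ref{sec:impl} constructs $\wh v=(\wh\gamma;\wh\beta)$ and $\wh U=(\wh W;-\wh\Omega)$ from $\lfloor\nu n\rfloor$ auxiliary observations. On the remaining $n_0$ observations compute
\begin{equation}\label{eq:score}
\psi_i=\wh W^\top z_i\,(y_i-x_i^\top\wh\beta)+(\wh\Omega^\top x_i-\wh W^\top z_i)\,z_i^\top\wh\gamma,
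\qquad
\wt\beta=\wh\beta+\frac1{n_0}\sum_i\psi_i .
\end{equation}
Thus $\wt\beta$ is the sample version of $F^\top\wh v+\wh U^\top(f-K\wh v)$. With $\wh\sigma_j^2$ the sample variance of the $\psi_{ij}$, the test statistic is
\[
T_j=\sqrt{n_0}\,\wt\beta_j/\wh\sigma_j .
\]
The first term of $\psi_i$ is the usual orthogonal score. When $\beta_0$ is dense, $y-x^\top\wh\beta$ may remain correlated with $z$, and $\wh\gamma$ records this correlation. The second term then accounts for the error in the first stage. It has the form of the correction that arises in misspecified moment models (Hall and Inoue, 2003).

\subsection{Rejection Regions for FDR and FDV Control}

For FDR control at a fixed level $\alpha\in(0,1)$ we use the rule of Benjamini and Hochberg (1995). Let $t(i)=G^{-1}(\alpha i/p)$, and let $\wh R$ be the largest integer $i\le p$ such that at least $i$ of the $|T_j|$ reach $t(i)$. Reject $\mathcal H_{0j}$ if $|T_j|\ge t(\wh R)$. If there is no such $i$, put $\wh R=0$ and reject nothing. By maximality, exactly $\wh R$ hypotheses are rejected. The false discovery proportion (FDP) is the number of false rejections divided by $\wh R\vee1$, and the FDR is its expectation.

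For FDV control at level $k\in[1,p]$, reject $\mathcal H_{0j}$ if $|T_j|\ge G^{-1}(k/p)$. The FDV is the expected number of false rejections.

\subsection{Implementation}\label{sec:impl}

Divide the auxiliary observations into five batches of equal size, up to rounding. The symbols $\wh K$ and $\wh f$ denote sample versions from the batch in use. All tuning constants are taken large enough, in their order of appearance, and depend only on $M$ and $\nu$. An infeasible program returns zero, and ties are broken by least Frobenius norm.

\emph{Step 1: first stage.} On batch 1, compute each $\wh\Gamma_j$ by the Dantzig selector (Cand\`es and Tao, 2007). That is, minimize $\|\gamma\|_1$ subject to the sample mean of $z(x_j-z^\top\gamma)$ having $\ell_\infty$ norm at most $C\lambda$. For vectors $a=(a_1;a_2)$ and $u=(u_1;u_2)$ in $\R^{q+p}$, define
\begin{align*}
\|a\|_*&=\max\{\|a_1\|_\infty,\ \|\wh\Gamma^\top a_1\|_\infty,\ \|a_2\|_\infty\},\\
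\|u\|_\A&=\min\{\|t_1\|_1+\|t_2\|_1+\|u_2\|_1:\ u_1=t_1+\wh\Gamma t_2\}.
\end{align*}
Then $|u^\top a|\le\|u\|_\A\|a\|_*$. A single block is measured by setting the other block to zero. For a matrix, each norm is the maximum over the columns.

\emph{Step 2: sparse candidates.} Let $C_0\ge\|\beta_0\|_2\vee\|U^*\|_{\op}$. On batch 2, compute
\begin{align*}
\check v&=\argmin_{v=(0;b)}\{\|b\|_1:\ \|\wh Kv-\wh f\|_*\le C_1\lambda,\ \|b\|_2\le C_0\},\\
\wt U_j&=\argmin_{u=(w;-\theta)}\{\|\theta\|_1+\|w-\wh\Gamma\theta\|_1:\ \|\wh Ku-F_j\|_*\le C_1\lambda\},\quad j\le p,\\
\check U&=\argmin_U\{\|U-\wt U\|_\A:\ \|\wh KU-F\|_*\le C_1\lambda,\ \|U\|_{\op}\le C_0\}.
\end{align*}

\emph{Step 3: validation.} On batch 3, set $\wh v=\check v$ if $\|\wh K\check v-\wh f\|_*\le C_2\lambda$, and set $\wh U=\check U$ if $\|\wh K\check U-F\|_*\le C_2\lambda$. A candidate that fails is replaced by the output of Step 4, computed on batch 4 for $\wh v$ and on batch 5 for $\wh U$.

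\emph{Step 4: solution without sparsity.} A \emph{multiplication routine} for an unknown matrix $H$ takes a matrix $R$ with at most $p$ columns and a budget of $n'$ unused observations. It returns a matrix $\wh H[R]$ that, with high probability, satisfies
\begin{equation}\label{eq:routine}
\|\wh H[R]-HR\|_*\le C_H\|R\|_{\op}\,\lambda n/n' .
\end{equation}
For $H=\Sigma_Z$, $\Psi$ and $\Psi^\top$, the routine multiplies $R$ by the sample version of $H$.

Let $\mathcal S(N,\tau)$ be a matrix of least spectral norm within $\|\cdot\|_*$-distance $\tau$ of $N$. Suppose that $H$ is symmetric with spectrum in $[1/M,M]$, and that an estimate $\wh B$ satisfies $\|\wh B-B\|_*\le\tau$. Given a budget $n'$, put $R_0=\mathcal S(\wh B,\tau)$ and $T=\lceil M^2\log n\rceil$. For $0\le t<T$ put
\[
R_{t+1}=\mathcal S\big(R_t-\wh H[R_t]/M,\ \tau_t\big),\qquad
n_t=\frac{n'}{2(t+1)^2},\qquad
\tau_t=\frac{C_H\|R_t\|_{\op}\lambda n}{Mn_t},
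\]
where the $t$th product uses the budget $n_t$. Define $\Solve(H,B)=M^{-1}\sum_{t<T}R_t$.

The multiplication routine for $\Sigma_D$ spends a third of its budget on each of three tasks. It estimates $\Psi R$, computes $A=\Solve(\Sigma_Z,\Psi R)$ with $\tau$ given by \eqref{eq:routine}, and returns an estimate of $\Psi^\top A$.

Finally, for a right side $(B_1;B_2)$ equal to $f$ or $F$, compute in turn
\begin{equation}\label{eq:three}
\begin{gathered}
A^{(0)}=\Solve(\Sigma_Z,B_1),\qquad A^{(2)}=\Solve(\Sigma_D,\Psi^\top A^{(0)}-B_2),\\
A^{(1)}=\Solve(\Sigma_Z,B_1-\Psi A^{(2)}),
\end{gathered}
\end{equation}
and output $(A^{(1)};A^{(2)})$. Each right side in \eqref{eq:three} is estimated by sample moments on its own sixth of the batch, with $\tau=C\lambda$. Each call of $\Solve$ receives another sixth.

The whole procedure consists of polynomially many linear and semidefinite programs of polynomial size. It does not use $s_1$, $s_2$, $r$ or $L$.

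\section{Theoretical Results}\label{sec:theory}

Limits are taken as $n\to\infty$, with $\lambda\to0$. The results hold along every sequence of models that satisfies their assumptions, and hence uniformly. Let $M\ge2$ be a known constant, let $s_1,s_2,r,L\ge1$, and put
\[
\kappa=\min\{s_1,\ r+Ls_2\}.
\]
\begin{itemize}
\item[(A1)] $\|u^\top(y;x;z)\|_{\psi_2}\le M\|u\|_2$ for all $u$, and $\Var(y\mid x,z)\ge1/M$.
\item[(A2)] The eigenvalues of $\Sigma_Z$ and $\Sigma_D$ lie in $[1/M,M]$.
\item[(A3)] $\|\beta_0\|_0\le s_1$, $\max_j\|\Gamma_{0j}\|_0\le s_2$, $\max_j\|\Omega_j\|_0\le r$ and $\|\Omega\|_1\le L$. In addition, either $\|\Gamma_0\|_1\le M$ or $s_2\lambda\to0$.
\item[(C1)] $\kappa\ell=o(\sqrt n)$.
\item[(C2)] $\kappa\ell^{3/2}=o(\sqrt n)$ and $\ell^7=o(n)$.
\end{itemize}

Assumptions (A1) and (A2) imply $\|\Gamma_0\|_{\op}+\|\beta_0\|_2+\|U^*\|_{\op}\lesssim1$, because $\beta_0=\Omega\Gamma_0^\top\E zy$. They bound whole spectra, while Lu and Li bound variances and restricted eigenvalues. In this respect, and in the lower bound on the conditional variance, they are stronger. Upper bounds of the same kind appear in Condition IV of Belloni et al.\ (2022). In other respects the assumptions are weaker. The errors need not be Gaussian or independent of $z$, no bound on $\|\beta_0\|_1$ is imposed, and $p$ may grow faster than any power of $n$.

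In (A3), $s_1=p$ is allowed, and one can always take $L=M\sqrt r$. Each alternative in its last sentence is among the assumptions of Lu and Li. When $\ell\asymp\log p$, their condition \eqref{eq:LL} implies (C1), and their conditions for multiple testing imply (C2).

\subsection{Asymptotic distribution for a single hypothesis}

The first lemma is a standard bound for the first stage.

\begin{lemma}[First-stage error]\label{lem:first}
Under (A1)--(A3), with probability at least $1-Ce^{-2\ell}$, we have $\|\wh\Gamma-\Gamma_0\|_1\lesssim1\wedge s_2\lambda$.
\end{lemma}

Part (a) of the next lemma is the main ingredient. It uses no sparsity of $\beta_0$ or $\Omega$.

\begin{lemma}[Residuals and errors of $\wh v$ and $\wh U$]\label{lem:nuis}
Under (A1)--(A3), the following hold with probability at least $1-Ce^{-2\ell}$.
\begin{itemize}
\item[(a)] $\|\wh v\|_2+\|\wh U\|_{\op}\lesssim1$ and $\|K\wh v-f\|_*+\|K\wh U-F\|_*\lesssim\lambda$.
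\item[(b)] If $s_1\lambda\le c$, then $\|\wh v-v^*\|_\A\lesssim s_1\lambda$.
\item[(c)] If $(r+Ls_2)\lambda\le c$, then $\|\wh U-U^*\|_\A\lesssim(r+Ls_2)\lambda$.
\end{itemize}
\end{lemma}

Let $\omega_j^2=\E\{(z^\top\Gamma_0\Omega_j)^2\eta^2\}$. This is the asymptotic variance of classical two-stage least squares. It equals $\Omega_{jj}\E\eta^2$ under homoskedasticity.

\begin{theorem}[Asymptotic distribution of $T_j$]\label{thm:single}
Assume (A1)--(A3) and $\kappa\lambda\to0$. Uniformly in $j$,
\[
\wt\beta_j-\beta_{0j}=O_P(n^{-1/2}+\kappa\ell/n),\qquad \Pb(c\le\wh\sigma_j\le C)\to1 .
\]
If (C1) holds, then
\[
\max_{j\le p}\ \sup_{t\in\R}\Big|\Pb\Big\{\frac{\sqrt{n_0}(\wt\beta_j-\beta_{0j})}{\wh\sigma_j}\le t\Big\}-\Phi(t)\Big|\to0 .
\]
In particular, $T_j\rightsquigarrow N(0,1)$ under $\mathcal H_{0j}$. If
\begin{equation}\label{eq:both}
\max\{s_1,\ r+Ls_2\}\lambda\to0,
\end{equation}
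then $\wh\sigma_j-\omega_j\to0$ in probability.
\end{theorem}

When $L$ is bounded and $\ell\asymp\log p$, \eqref{eq:LL} implies \eqref{eq:both}. In that regime the variance is the classical one, apart from the factor $1/(1-\nu)$, which can be made arbitrarily close to one.

\subsection{Results on FDR and FDV}

Let $\bar\sigma_j=\omega_j$ if \eqref{eq:both} holds. Otherwise let $\bar\sigma_j$ be a sufficiently large constant depending only on $M$ and $\nu$.

\begin{theorem}[FDR control]\label{thm:fdr}
Assume (A1)--(A3) and (C2). Suppose that, for some constant $\wt c>2$,
\begin{equation}\label{eq:signals}
\#\big\{j:\ |\beta_{0j}|\ge\bar\sigma_j\sqrt{\wt c\log p/n_0}\big\}\to\infty .
\end{equation}
Then $\mathrm{FDP}-\alpha p_0/p\to0$ in probability. In particular, $\limsup\mathrm{FDR}\le\alpha$, and $\mathrm{FDR}/(\alpha p_0/p)\to1$ if $p_0/p$ is bounded away from zero.
\end{theorem}

Condition \eqref{eq:signals} corresponds to the signal condition of Lu and Li. As in their paper, it is not needed for the FDV.

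\begin{theorem}[FDV control]\label{thm:fdv}
Assume (A1)--(A3), (C2) and $p_0\ge1$. For any levels $k\in[1,p]$, we have $\mathrm{FDV}/(kp_0/p)\to1$.
\end{theorem}

\subsection{Necessity of the sparsity condition}

Define
\[
\kappa_0=\min\big\{s_1,\ r+\min(Ls_2,\sqrt{s_1s_2})\big\}.
\]
Then $\kappa_0\asymp\kappa$ if $L$ is bounded, and $\kappa_0=\kappa$ if $s_1\ge L^2s_2$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $M$ exceed a suitable absolute constant. Let $q\ge p\to\infty$, let $s_1,s_2,r\ge3$ be integers, and let $4\le L\le M\sqrt r$. Suppose that $\log p=o(n)$, $\kappa_0\le\sqrt{n/\log p}$, and $(L\kappa_0)^2\le p^{1-c_0}$ for a constant $c_0\in(0,1)$. Consider any test of $\beta_{01}=0$ that has asymptotic size at most $\alpha$ over the models satisfying (A1)--(A3). Its power is at most $\alpha+o(1)$ at some such model with
\[
|\beta_{01}|\ge c\,\kappa_0\log p/n ,
\]
where $c>0$ depends only on $M$ and $c_0$. This remains true if the data are known to be Gaussian with $\Sigma_Z=I$.
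\end{theorem}

Suppose that the conditions of Theorem~\ref{thm:lower} hold, with $\ell\asymp\log p$ and $\kappa_0\asymp\kappa$. Then the term $\kappa\ell/n$ in Theorem~\ref{thm:single} is optimal. Moreover, (C1) is necessary for any estimator to have a uniformly standard normal pivot with a standard error of order $n^{-1/2}$. Indeed, the one-sided test based on such a pivot has limiting power above $\alpha$ whenever $|\beta_{01}|\gtrsim n^{-1/2}$ with the given sign, and the alternatives in the proof all have the same sign.

For bounded $L$, the critical quantity is therefore $\min\{s_1,r+s_2\}$. For $s_1=p$ and $L=M\sqrt r$, it is $r+s_2\sqrt r$.

\section{Discussion}\label{sec:disc}

Root-$n$ tests and FDR control in the high-dimensional IV model do not require the structural vector to be sparse, or even estimable. Sparsity of the first stage and of the precision matrix suffices. Both are properties of the joint law of genotypes and expressions, so they do not depend on the phenotype under study. For exogenous regressors, with $z=x$ and $s_2=1$, one has $\kappa\asymp s_1\wedge r$ for $L\le M\sqrt r$. This agrees with the thresholds of Javanmard and Montanari (2014) and Bradic et al.\ (2022).

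Several questions remain. The upper and lower bounds can differ when $L\to\infty$ and $r+s_2\ll s_1\ll L^2s_2$. The additional factor $\ell^{1/2}$ in (C2) is not shown to be necessary. The spectral assumptions exclude weak instruments and confounders that load strongly on most genes. Finally, the results are theoretical: the tuning constants depend on $M$, and no numerical study of their choice has been made.

\section{Supplemental Materials: Proofs}\label{sec:proofs}

Consider two linear forms in $(y;x;z)$ whose coefficient vectors have norm at most one and are determined by observations used earlier. By (A1), their product has bounded sub-exponential norm. Average it over $\lfloor n'\rfloor$ new observations, where $1\le n'\le n$. By Bernstein's inequality, except with probability $2e^{-5\ell}$, the average differs from its mean by at most
\begin{equation}\label{eq:bern}
C\big(\sqrt{\ell/n'}+\ell/n'\big)\le2C\lambda n/n' .
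\end{equation}
For other coefficient vectors the bound is multiplied by their norms.

Section~\ref{sec:impl} uses $O(\log^2n)$ groups of observations, each of size $\gtrsim n/\log^4n$. On each group we apply \eqref{eq:bern} to $O\{(p+q)^2\}$ pairs. Their coefficient vectors are the coordinate vectors, the columns of $\Gamma_0$ and (after batch 1) of $\wh\Gamma$, and the blocks of the columns of $v^*$, $U^*$ and the current input matrix. Let $\Ev$ be the event that all these bounds hold. Then $\Pb(\Ev^c)\lesssim e^{-2\ell}$, and $\Ev$ belongs to the $\sigma$-field $\F$ generated by the auxiliary observations. Both lemmas are proved on $\Ev$, for large $n$.

\subsection{Proof of Lemma \ref{lem:first}}

The column $\Gamma_{0j}$ is feasible, so $\|\wh\Gamma_j\|_1\le\|\Gamma_{0j}\|_1$. Let $\Delta=\wh\Gamma_j-\Gamma_{0j}$ and $N=\|\Delta\|_1$. Then $N\le2\sqrt{s_2}\|\Delta\|_2$. The constraints and \eqref{eq:bern} give $\|\Sigma_Z\Delta\|_\infty\lesssim\lambda(1+N)$. Hence
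\[
N^2\le4Ms_2\,\Delta^\top\Sigma_Z\Delta\lesssim s_2\lambda N(1+N),
\]
and $N\lesssim s_2\lambda$ if $s_2\lambda\le c$. Otherwise (A3) gives $\|\Gamma_0\|_1\le M$, so $N\le2M$. \qed

\medskip
The lemma shows that the columns of $\wh\Gamma$ have bounded Euclidean norms. Writing $\Gamma_0=\wh\Gamma+(\Gamma_0-\wh\Gamma)$, we obtain
\begin{equation}\label{eq:norms}
\|\Gamma_0^\top a_1\|_\infty\lesssim\|a_1\|_*\quad(a_1\in\R^q),\qquad \|a\|_*\lesssim\|a\|_2,\qquad\|u\|_2\lesssim\|u\|_\A .
\end{equation}
Together with \eqref{eq:bern}, it also gives \eqref{eq:routine} for $\Sigma_Z$, $\Psi$ and $\Psi^\top$.

\subsection{Proof of Lemma \ref{lem:nuis}}

\emph{The solver.} Suppose that \eqref{eq:routine} holds for $H$ and that $\|\wh B-B\|_*\le\tau$. We claim that $A=\Solve(H,B)$ satisfies
\begin{equation}\label{eq:solve}
\|A\|_{\op}\le M\|B\|_{\op},\qquad\|HA-B\|_*\le2\tau+C\|B\|_{\op}\lambda n/n' .
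\end{equation}
The matrix $B$ is a candidate in the definition of $R_0$. Hence $\|R_0\|_{\op}\le\|B\|_{\op}$ and $\|R_0-B\|_*\le2\tau$. By \eqref{eq:routine}, $(I-H/M)R_t$ is a candidate in the definition of $R_{t+1}$. With $\rho=1-M^{-2}$, it follows that
\[
\|R_{t+1}\|_{\op}\le\rho\|R_t\|_{\op},\qquad\|R_{t+1}-R_t+HR_t/M\|_*\le2\tau_t .
\]
Summing the geometric series gives the first claim. Summing the second inequality over $t<T$ gives
\[
\|HA-R_0+R_T\|_*\le2\sum_{t<T}\tau_t\lesssim\|B\|_{\op}\frac{\lambda n}{n'}\sum_{t\ge0}\rho^t(t+1)^2 .
\]
The series converges, and $\|R_T\|_*\lesssim\rho^T\|B\|_{\op}\le\|B\|_{\op}/n$. This proves \eqref{eq:solve}.

\emph{The routine for $\Sigma_D$.} By \eqref{eq:solve}, $A=\Solve(\Sigma_Z,\Psi R)$ satisfies $\|A\|_{\op}\lesssim\|R\|_{\op}$ and $\|\Sigma_ZA-\Psi R\|_*\lesssim\|R\|_{\op}\lambda n/n'$. We have
\[
\Psi^\top A-\Sigma_DR=\Gamma_0^\top(\Sigma_ZA-\Psi R),
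\]
so \eqref{eq:norms} gives a bound of the same order for the left side. The estimation of $\Psi^\top A$ adds another error of this order. Thus \eqref{eq:routine}, and hence \eqref{eq:solve}, holds for $H=\Sigma_D$.

\emph{Part (a).} Apply \eqref{eq:solve} to the three calls in \eqref{eq:three}. The three outputs have bounded spectral norms, and
\begin{gather*}
E^{(0)}=\Sigma_ZA^{(0)}-B_1,\qquad E^{(2)}=\Sigma_DA^{(2)}-\Psi^\top A^{(0)}+B_2,\\
E^{(1)}=\Sigma_ZA^{(1)}+\Psi A^{(2)}-B_1
\end{gather*}
are all $O(\lambda)$ in $\|\cdot\|_*$. The upper block of $K(A^{(1)};A^{(2)})-(B_1;B_2)$ is $E^{(1)}$. The lower block is
\[
\Psi^\top A^{(1)}-B_2=\Gamma_0^\top(E^{(1)}-E^{(0)})-E^{(2)},
\]
which is $O(\lambda)$ by \eqref{eq:norms}. So (a) holds for the output of Step 4.

A candidate from Step 2 has spectral norm at most $C_0$ and is independent of batch 3. By \eqref{eq:bern}, its residual on batch 3 differs from its population residual by $O(\lambda)$. So (a) also holds for a candidate that passes Step 3.

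\emph{Parts (b) and (c).} By \eqref{eq:bern}, $v^*$ and $U^*$ are feasible in Step 2, and $\|(\wh K-K)u\|_*\lesssim\lambda\|u\|_\A$ for all $u$. Let $\Delta=(\Delta_1;\Delta_2)$ be the difference between a feasible vector and its target, and put $N=\|\Delta\|_\A$. Then
\begin{equation}\label{eq:KD}
\|K\Delta\|_*\le2C_1\lambda+C\lambda N .
\end{equation}
The two blocks of $K\Delta$ satisfy $\Gamma_0^\top(K\Delta)_1-(K\Delta)_2=\Sigma_D\Delta_2$. Since $\|\Delta_2\|_1\le N$, it follows from \eqref{eq:norms} and \eqref{eq:KD} that
\begin{equation}\label{eq:D2}
\|\Delta_2\|_2^2\le M\Delta_2^\top\Sigma_D\Delta_2\lesssim\lambda N(1+N).
\end{equation}

For $\Delta=\check v-v^*$, minimality gives $N=\|\Delta_2\|_1\le2\sqrt{s_1}\|\Delta_2\|_2$. If $s_1\lambda\le c$, then \eqref{eq:D2} yields $N\lesssim s_1\lambda$.

For $\Delta=\wt U_j-U_j^*$, write $\wt U_j=(d+\wh\Gamma\theta;-\theta)$ and $U_j^*=(d^*+\wh\Gamma\Omega_j;-\Omega_j)$. Here $d^*=(\Gamma_0-\wh\Gamma)\Omega_j$, so $\|d^*\|_1\lesssim Ls_2\lambda$ by Lemma~\ref{lem:first}. Minimality gives $\|\theta\|_1+\|d\|_1\le\|\Omega_j\|_1+\|d^*\|_1$. Splitting $\theta$ on and off the support of $\Omega_j$, we obtain
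\[
\|\Delta_2\|_1+\|d-d^*\|_1\le2\sqrt r\|\Delta_2\|_2+2\|d^*\|_1 .
\]
The left side is at least $N/2$. By \eqref{eq:D2}, $N^2\lesssim r\lambda N(1+N)+(Ls_2\lambda)^2$. Hence $N\lesssim(r+Ls_2)\lambda$ under the condition in (c). Since $U^*$ is feasible in the program for $\check U$, we also have $\|\check U-U^*\|_\A\le2\|\wt U-U^*\|_\A$.

In each of the two cases, the candidate has error at most one in $\|\cdot\|_\A$ if $c$ is small. By \eqref{eq:KD}, its population residual is $O(\lambda)$. It therefore passes Step 3 if $C_2$ is large enough. \qed

\subsection{Proof of Theorem \ref{thm:single}}

Condition on $\F$ and work on $\Ev$. The vectors $\psi_i$ are then independent and identically distributed. By \eqref{eq:identity} and Lemma~\ref{lem:nuis},
\[
|\E(\wt\beta_j\mid\F)-\beta_{0j}|
\le\min\big\{\|\wh U-U^*\|_\A\|K\wh v-f\|_*,\ \|\wh v-v^*\|_\A\|K\wh U-F\|_*\big\}
\lesssim\kappa\lambda^2 .
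\]

Let $\sigma_j^2=\Var(\psi_{ij}\mid\F)$. For a unit vector $u$, Lemma~\ref{lem:nuis}(a) shows that $u^\top\psi_i$ is a sum of two products of linear forms with bounded coefficient vectors. It therefore has bounded sub-exponential norm. In particular, the covariance matrix of $\psi_i$ has bounded spectral norm.

For a lower bound on $\sigma_j$, the lower block of $K\wh U-F$ gives $\Gamma_{0j}^\top\Sigma_Z\wh W_j\ge1-C\lambda$. By the Cauchy--Schwarz inequality, $\wh W_j^\top\Sigma_Z\wh W_j\ge1/(2M)$. Conditioning on $(x_i,z_i)$ in \eqref{eq:score} and using (A1), we get $\sigma_j^2\ge1/(2M^2)$. Consequently
\begin{equation}\label{eq:expand}
\frac{\sqrt{n_0}(\wt\beta_j-\beta_{0j})}{\sigma_j}=S_j+b_j,\qquad
S_j=\frac1{\sqrt{n_0}}\sum_i\zeta_{ij},\qquad
\max_j|b_j|\lesssim\frac{\kappa\ell}{\sqrt n}.
\end{equation}
Here the $\zeta_{ij}$ are the centered and standardized scores. They have bounded sub-exponential norms, and their correlations $\rho_{jl}$ satisfy
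\begin{equation}\label{eq:corr}
\sum_{j,l}\rho_{jl}^2\lesssim p .
\end{equation}

The Berry--Esseen theorem applies to $S_j$, and Chebyshev's inequality gives $\wh\sigma_j/\sigma_j\to1$ in probability, both uniformly in $j$. This proves the first two displays of the theorem.

Under \eqref{eq:both}, Lemma~\ref{lem:nuis} and \eqref{eq:norms} give $\|\wh v-v^*\|_2+\max_j\|\wh U_j-U_j^*\|_2\to0$. Hence $\psi_{ij}-(z_i^\top\Gamma_0\Omega_j)\eta_i\to0$ in conditional mean square, uniformly in $j$. Thus $\max_j|\sigma_j-\omega_j|\to0$ on $\Ev$. \qed

\subsection{Proofs of Theorems \ref{thm:fdr} and \ref{thm:fdv}}

We follow the second-moment approach of Liu (2013). We use the following case of Theorem 1.1 of Zaitsev (1987). Let $S$ be a sum of independent centered vectors in $\R^2$, each of norm at most $\tau$, and let $W$ be centered Gaussian with the same covariance. For every Borel set $A$ and every $\delta>0$,
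\[
\Pb(S\in A)\le\Pb(W\in A^\delta)+Ce^{-c\delta/\tau},
\]
and the same holds with $S$ and $W$ interchanged. Here $A^\delta$ is the $\delta$-neighborhood of $A$, and $c,C$ are absolute constants.

\emph{Tail counts.} Condition on $\F$ and work on $\Ev$. Truncate the $\zeta_{ij}$ at $C\ell$ and recenter them. If $C$ is large, no variable is truncated except with probability $e^{-12\ell}$, and the means and covariances change by at most $e^{-30\ell}$. The Gaussian vectors with the old and new covariances can be coupled through the square roots of these matrices. They then differ by at most $1/n$, except with probability $Ce^{-12\ell}$.

Take $\delta=C\ell^2/\sqrt n$. Zaitsev's inequalities now hold for $(S_j,S_l)$ and a standard bivariate normal vector $(W_j,W_l)$ with correlation $\rho_{jl}$, with additive error $Ce^{-12\ell}$.

Put $\epsilon_n=\ell^{5/2}/\sqrt n$. For $t\le3\sqrt\ell$, Mills' ratio gives $G(t)\gtrsim e^{-5\ell}$ and $G(t\pm\delta)=G(t)\{1+O(\epsilon_n)\}$. The function $1\{|\cdot|\ge t\}$ is even, so its Hermite expansion has no linear term. Therefore
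\[
\Pb(|W_j|\ge t,\ |W_l|\ge t)\le G(t)^2+\rho_{jl}^2G(t).
\]
Let $N(t)=\#\{j\in\mathcal H_0:|S_j|\ge t\}$. These facts and \eqref{eq:corr} give, uniformly in $t\le3\sqrt\ell$,
\begin{equation}\label{eq:moments}
\E\{N(t)\mid\F\}=p_0G(t)\{1+O(\epsilon_n)\},\qquad
\Var\{N(t)\mid\F\}\lesssim pG(t)+\epsilon_np^2G(t)^2 .
\end{equation}

Apply Bernstein's inequality to the truncated variables and their squares. Except with probability $Ce^{-2\ell}$, it gives $\max_j|\wh\sigma_j/\sigma_j-1|\lesssim\lambda+\ell^3/n\lesssim\lambda$. Let $V(t)=\#\{j\in\mathcal H_0:|T_j|\ge t\}$ and $\delta'=C\kappa\ell/\sqrt n$. By \eqref{eq:expand}, with unconditional probability at least $1-Ce^{-2\ell}$,
\begin{equation}\label{eq:sandwich}
N(t+\delta')\le V(t)\le N(t-\delta')\qquad\text{for all }0\le t\le2\sqrt\ell .
\end{equation}
By (C2), $\delta'\sqrt\ell\to0$. Hence $G(t\pm\delta')/G(t)\to1$ uniformly on this range.

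\emph{Proof of Theorem~\ref{thm:fdv}.} The threshold $t=G^{-1}(k/p)$ is at most $\sqrt{2\log p}$. Take expectations in \eqref{eq:sandwich} and use \eqref{eq:moments}. This gives $\mathrm{FDV}=(kp_0/p)\{1+o(1)\}+O(p_0e^{-2\ell})$, and the last term is $o(p_0/p)$. \qed

\medskip
\emph{Proof of Theorem~\ref{thm:fdr}.} Let $m$ be half of the count in \eqref{eq:signals}, rounded down. On $\Ev$ we have $\sigma_j\le\bar\sigma_j\{1+o(1)\}$ uniformly. By \eqref{eq:expand}, each $j$ counted in \eqref{eq:signals} has $|T_j|\ge\sqrt{2\log p}$ with probability tending to one, uniformly in $j$. By Markov's inequality, at least $m$ of these events occur with probability tending to one. Also $t(m)\le\sqrt{2\log p}$ once $\alpha m\ge1$. Hence $\Pb(\wh R\ge m)\to1$.

Fix $\epsilon\in(0,1)$. Consider the grid $u_i=\min\{m(1+\epsilon)^i,p\}$, $i\ge0$, which has $O(\ell/\epsilon)$ distinct points. We have $pG\{t(u_i)\}=\alpha u_i$, and $t(u_i)\le2\sqrt\ell$ for large $n$. By \eqref{eq:moments} and Chebyshev's inequality, the conditional probability that some $N\{t(u_i)\pm\delta'\}$ differs from its mean by more than $\epsilon u_i$ is at most
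\[
C\epsilon^{-2}\sum_i(u_i^{-1}+\epsilon_n)\le C\epsilon^{-3}(m^{-1}+\ell\epsilon_n)\to0 ,
\]
where the sum is over the distinct points. By \eqref{eq:sandwich} and the monotonicity of $V$, with probability tending to one,
\[
\sup_{m\le u\le p}\big|V\{t(u)\}/u-\alpha p_0/p\big|\le C\epsilon .
\]
On $\{\wh R\ge m\}$ we have $\mathrm{FDP}=V\{t(\wh R)\}/\wh R$. Since $\epsilon$ is arbitrary, the first claim follows. The others follow by bounded convergence. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

As in Cai and Guo (2017), we hide a perturbation on a random set of coordinates and bound a second moment. The term $Ls_2$ comes from rotating the instruments, which changes $\Gamma_0$ but keeps $\Omega$ sparse. We may take $q=p$, since independent irrelevant instruments can be appended. Put $a^2=c_0\log p/(20n)$, so that $a\kappa_0\le1$.

\emph{A family of models.} Fix invertible $p\times p$ matrices $J=J^\top$ and $\Lambda$. For a $p\times(p+1)$ matrix $A=(B,\pi)$ with $\|A\|_{\op}\le1/2$, let $z\in\R^p$ and $(\xi;y)\in\R^{p+1}$ be jointly Gaussian standard normal vectors with cross-covariance $A$. Put $x=\Lambda^\top(Jz+\xi)$. Then \eqref{eq:model} holds with
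\[
\Sigma_Z=I,\qquad\Gamma_0=(J+B)\Lambda,\qquad\beta_0=\Gamma_0^{-1}\pi ,
\]
provided $\Gamma_0$ is invertible. The null model is $A=0$, for which $\beta_0=0$. In both constructions below, $\mathcal T$ is a fixed set of at most $\kappa_0$ indices. The set $S$ is uniformly distributed over the subsets of size $N$ that avoid $\{1\}\cup\mathcal T$, and $\pi=a1_S$.

\emph{First construction.} Let $\mathcal T=\{1\}$, $N=(s_1\wedge r)-1$, $J=\Lambda=I$ and $B=ae_11_S^\top$. The columns of $\Gamma_0$ have at most two nonzero entries, and
\[
\beta_0=a1_S-Na^2e_1,\qquad
\Omega=I-ae_11_S^\top-a1_Se_1^\top+Na^2e_1e_1^\top .
\]
Thus $\beta_0$ and the columns of $\Omega$ have at most $N+1$ nonzero entries, and $\|\Omega\|_1\le3$. Moreover, $|\beta_{01}|=Na^2\gtrsim(s_1\wedge r)a^2$.

\emph{Second construction.} Let
\[
m=\min\{s_2-2,\lfloor s_1/3\rfloor\},\qquad
h=\big\lfloor\min\{L^2/16,\ r-1,\ s_1/(3m)\}\big\rfloor,\qquad N=hm .
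\]
Both $m$ and $h$ are at least one. Let $\mathcal T=\{2,\dots,h+1\}$, $u=h^{-1/2}1_{\mathcal T}$ and $\Lambda=I-e_1u^\top$. Split $S$ into sets $S_t$, $t\in\mathcal T$, each of size $m$. Put $v_t=m^{-1/2}1_{S_t}$, and define $\phi\in(0,\pi/2)$ by $\sin\phi=a\sqrt m$. Take
\[
J=I+(\cos\phi-1)\sum_{t\in\mathcal T}e_te_t^\top,\qquad
B=\sum_{t\in\mathcal T}\big\{\sin\phi\,(v_te_t^\top-e_tv_t^\top)+(\cos\phi-1)v_tv_t^\top\big\}.
\]
Then $Q=J+B$ rotates each plane spanned by $e_t$ and $v_t$ through the angle $\phi$, so it is orthogonal. The columns of $\Gamma_0=Q\Lambda$ have at most $m+2\le s_2$ nonzero entries. Since $\Lambda^{-1}=I+e_1u^\top$,
\[
\Omega=\Lambda^{-1}\Lambda^{-\top}=I+e_1u^\top+ue_1^\top+e_1e_1^\top .
\]
Under the null, $\Omega=\Lambda^{-1}J^{-2}\Lambda^{-\top}$ has the same support, and its entries are larger by a factor of at most $\cos^{-2}\phi=1+o(1)$. In both cases the columns have at most $h+1\le r$ nonzero entries, and $\|\Omega\|_1\le4\sqrt h\le L$.

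The vector $Q^\top\pi$ is supported on $\mathcal T\cup S$ and equals $ma^2$ on $\mathcal T$. So $\beta_0=\Lambda^{-1}Q^\top\pi$ has at most $1+h+hm\le s_1$ nonzero entries. Using $L\le M\sqrt r$ and $m\asymp s_1\wedge s_2$, we find
\[
\beta_{01}=\sqrt h\,ma^2\gtrsim\min\{Ls_2,\sqrt{s_1s_2},s_1\}\,a^2 .
\]
One of the two constructions therefore has $|\beta_{01}|\gtrsim\kappa_0a^2$.

\emph{The remaining assumptions.} In the second construction $h\le\kappa_0$ and $\sqrt h\,m\le\kappa_0$. Hence $N\le\min\{L\kappa_0,\kappa_0^{3/2}\}$ in both constructions, and $Na^2\to0$.

In both, $A$ is supported on $(\mathcal T\cup S)\times(\mathcal T\cup S\cup\{p+1\})$, and every nonzero entry lies in a row or a column indexed by $S$. For $l\in S$, the squared norms of row $l$ and column $l$ add up to at most $5a^2$. In the second construction this uses $(1-\cos\phi)^2\le ma^2$. Thus $\|A\|_F^2\le5Na^2\to0$.

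The singular values of $\Lambda$ and $J$ lie between absolute positive constants. The same is therefore true of $\Gamma_0$ and of the covariance matrix of $(y;x;z)$. Also $\|\Gamma_0\|_1\le3$. So (A1)--(A3) hold under the null and under every alternative.

\emph{Second moment.} Let $\mathcal L_S$ be the likelihood ratio of the $n$ observations with respect to the null. Let $A'$ correspond to an independent copy $S'$ of $S$. Under $N(0,I)$, the product of the likelihood ratios of $N(0,I+D_1)$ and $N(0,I+D_2)$ has mean $\det(I-D_1D_2)^{-1/2}$ when $\|D_i\|_{\op}\le1/2$, by direct Gaussian integration. Applied to $(z;\xi;y)$, this gives
\[
\E_0\mathcal L_S\mathcal L_{S'}=\det(I-A^\top A')^{-n}.
\]

Let $O=S\cap S'$. Only rows that are nonzero in both matrices contribute to $A^\top A'$. An index whose column vanishes in $A$ or in $A'$ gives a zero row or column of $A^\top A'$, and can be deleted without changing the determinant. We may therefore replace $A$ and $A'$ by their submatrices $\bar A$ and $\bar A'$ on $(\mathcal T\cup O)\times(\mathcal T\cup O\cup\{p+1\})$. Each has squared Frobenius norm at most $5a^2|O|$. Hence
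\[
-\log\det(I-A^\top A')=\sum_{i\ge1}\frac{\operatorname{tr}\{(\bar A^\top\bar A')^i\}}{i}\le2\|\bar A\|_F\|\bar A'\|_F\le10a^2|O| .
\]
The set $S'$ is drawn from at least $p/2$ indices, so it contains any $i$ given indices with probability at most $(2N/p)^i$. Expanding $(1+w)^{|O|}$ gives $\E(1+w)^{|O|}\le(1+2Nw/p)^N$ for $w\ge0$. Since $e^{10na^2}=p^{c_0/2}$ and $N^2\le p^{1-c_0}$,
\[
\E_0(\E_S\mathcal L_S)^2\le\E\,e^{10na^2|O|}\le\exp(2p^{-c_0/2})\to1 .
\]
The total variation distance between the null and the mixture of alternatives thus tends to zero. The average power of the test is at most $\alpha+o(1)$, and so is its power at some alternative. \qed

\end{document}
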